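# Sharp Rank Thresholds for Posterior Consistency of Multi-way Factorization Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many factors the Multi-way Factorization Machine (MiFM) needs for its posterior to be consistent. For a regression function with $J$ interactions, the existing theorem supplies a sufficient rank $K_0<J$. We show that the optimal worst-case rank is $(1+o(1))J/\log_2J$. When each interaction involves at most a fixed number $r\ge3$ of variables, it is $(1+o(1))(r!)^{-1/r}J^{1-1/r}$. For every individual hypergraph of interactions, the threshold equals a matroid density up to an additive error of $16J^{4/5}$, and below this density the posterior is inconsistent for almost all coefficients. We also obtain consistent selection of interactions and a nearly parametric contraction rate, without assuming bounded predictors.

## 1 Introduction

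Factorizing the coefficients of a regression model lets its interactions share parameters, but it also restricts the functions that can be learned. The balance is set by the rank $K$ of the factorization. Every additional factor costs computation, while a rank that is too small produces a bias that no amount of data removes.

This issue arises in Factorization Machines (Rendle, 2010) and in their Bayesian extension to interactions of arbitrary order, the MiFM of Yurochkin et al. (2017), which has been applied in genetics and retail forecasting. Those authors prove weak posterior consistency for bounded predictors whenever $K\ge K_0$, for a constant $K_0<J$. Their constant comes from eliminating one predictor at a time. It can be as large as $J-1$, and no lower bound accompanies it.

In this work we locate the rank at which consistency actually begins. Our contributions are as follows: (i) for every hypergraph of interactions, we identify the threshold up to an error sublinear in $J$; (ii) we find the worst-case threshold, including its leading constant, for every bound on the interaction depth; (iii) we prove inconsistency below the threshold; and (iv) we strengthen weak consistency to selection consistency and a contraction rate, under a moment condition in place of bounded support.

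Section 2 reviews the model and earlier results. Sections 3 and 4 state the theorems, Section 5 gives examples, and Section 6 discusses what remains open. All proofs are in the Supplement.

## 2 Background and related work

We identify a set $a\subseteq\{1,\dots,D\}$ with its indicator vector, call $|a|$ its *depth*, and write $x^a=\prod_{i\in a}x_i$. A hypergraph of interactions is a family $E$ of $J$ distinct nonempty sets. The data $(X_n,Y_n)_{n=1}^N$ are i.i.d. from a distribution $P^*$ under which

$$Y\mid X=x\ \sim\ \mathcal N\Big(\sum_{a\in E}\beta_a^*x^a,\ \sigma^2\Big),\qquad \beta^*_a\ne0\ \text{ for all }a\in E. \tag{1}$$

We assume that $X$ has a Lebesgue density and that $\mathbb E\prod_{i=1}^D(1+X_i^2)<\infty$.

### 2.1 Multi-way Factorization Machines

We use the form of the MiFM for which Yurochkin et al. (2017, Theorem 1) prove consistency. The variance $\sigma^2$ is known, linear terms count as interactions, and

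$$Y\mid x,Z,V\ \sim\ \mathcal N\Big(\sum_{j=1}^J\sum_{k=1}^K\prod_{i\in Z_j}x_iv_{ik},\ \sigma^2\Big). \tag{2}$$

Under the prior $\Pi$, the matrices $Z\in\{0,1\}^{D\times J}$ and $V\in\mathbb R^{D\times K}$ are independent. Every value of $Z$ has positive probability, and $V$ has a density bounded away from zero on compact sets. Their FFM$_\alpha$ and Gaussian priors satisfy these conditions. The posterior is *consistent* if, almost surely, it gives probability tending to one to each weak neighborhood of $P^*$.

The constant produced by their elimination argument is the *degeneracy* $\operatorname{dg}(E)$. This is the least $k$ such that, for every nonempty $F\subseteq E$, some variable lies in at least one and at most $k$ members of $F$. Later consistency theorems of Ferrari and Dunson (2021) and Tsukamoto and Sugasawa (2026) treat different models, with pairwise interactions of latent factors. We know of no earlier improvement of the degeneracy bound for (2).

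### 2.2 Ranks of tensors and partial arrays

Choosing $K$ is a real low-rank completion problem. Bernstein et al. (2018) study such problems for matrices. Mohammadi et al. (2025) compare algebraic matroids of secant varieties with matroid unions, and our lower bound is the standard dimension count behind that comparison.

As for upper bounds, Taveira Blomenhofer and Casarotti (2023) show that the generic rank is close to the parameter count for invariant cones in irreducible representations. Blekherman and Teitler (2015) bound the maximal real rank by twice the generic rank. Closest in spirit to our result, Buczyński and Michałek (2026) prove that the maximal rank of complete $n\times n\times n$ arrays is asymptotic to their maximal border rank.

Model (2) presents two further difficulties. The hypergraph is arbitrary, so there is no irreducible representation to exploit. Also, the factors carry no scalar weights and are shared across depths, so the rank-one coefficient vectors need not form a cone. Hence even the factor-two bound does not apply directly.

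## 3 Rank threshold of the MiFM

We first introduce the quantity that governs the rank, and then state the consistency theorem.

### 3.1 Density of the hypergraph of interactions

**Definition 1.** For $F\subseteq E$, let $\operatorname{rk}F$ be the dimension of the real span of its indicator vectors. The *density* of $E$ is
$$\rho=\rho(E)=\max_{\emptyset\ne F\subseteq E}\frac{|F|}{\operatorname{rk}F}.$$

For $u\in\mathbb R^D$, and for $V$ with columns $v_1,\dots,v_K$, put

$$\phi(u)=(u^a)_{a\in E},\qquad \Phi(V)=\sum_{k=1}^K\phi(v_k),\qquad \mathcal B_K=\Phi(\mathbb R^{D\times K}). \tag{3}$$

Thus $\mathcal B_K$ is the set of coefficient vectors that $K$ factors can represent. It increases with $K$, because $\phi(0)=0$. Let $K_0(E)$ be the least $K$ for which $\mathcal B_K$ is dense in $\mathbb R^E$, and let $K_1(E)$ be the least $K$ for which $\mathcal B_K=\mathbb R^E$.

### 3.2 Posterior consistency at the threshold

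The main work lies in showing that both ranks are close to the density.

**Lemma 1.** If $E$ has $J$ interactions, each of depth at most $r$, then

$$\rho\ \le\ K_0(E)\ \le\ K_1(E)\ \le\ \rho+16\min\{(rJ)^{2/3},\,J^{4/5}\}. \tag{4}$$

If $r\le3$, then also, for an absolute constant $C$,

$$K_1(E)\ \le\ \rho+C\big(\rho^{3/4}J^{1/8}+J^{1/2}\big). \tag{5}$$

The proof arranges the factors in groups that differ only by signs. Within a group, the contributions to most coefficients cancel, while the derivatives remain nearly independent. After a small correction, the image of $\Phi$ contains a neighborhood of the origin, and rescaling gives all of $\mathbb R^E$.

Let $\gamma=\gamma(Z,V)\in\mathbb R^{2^D}$ list the coefficients of all monomials $x^a$ in the mean of (2). Let $\gamma^*$ be the corresponding vector for (1).

**Theorem 1.** Under the assumptions of Section 2, the following hold.

(a) If $K\ge K_0(E)$, the posterior is consistent for every $\beta^*$. Almost surely, the posterior probability of $\{Z_1,\dots,Z_J\}\ne E$ decays exponentially in $N$.

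(b) Suppose $K\ge K_1(E)$, as is the case when $K\ge\rho+16\min\{(rJ)^{2/3},J^{4/5}\}$. Then for every $\beta^*$ there is $A<\infty$ such that, almost surely,
$$\Pi\Big(\|\gamma-\gamma^*\|\ge A\sqrt{\log N/N}\ \Big|\ (X_n,Y_n)_{n=1}^N\Big)\to0.$$

(c) If $K<K_0(E)$, then for a nonempty open set of $\beta^*$, some weak neighborhood of $P^*$ has posterior probability zero for all $N$. If $K<\rho$, this happens for Lebesgue-almost every $\beta^*$.

## 4 Worst-case rank: the bound $K_0<J$ revisited

The hypergraph is unknown in practice, so one wants a rank that depends only on the number and depth of the interactions. For $i=0,1$, let $K_i(J,r)$ be the maximum of $K_i(E)$ over all $D$ and all hypergraphs with $J$ interactions of depth at most $r\le\infty$. By Theorem 1, $K_0(J,r)$ is the smallest rank that guarantees consistency throughout this class. Define
$$\nu_r(n)=\sum_{l=1}^{\min(r,n)}\binom nl,\qquad R(J,r)=\max_{n\ge1}\frac{\min\{J,\nu_r(n)\}}{n}.$$

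**Theorem 2.** (a) There is an absolute constant $C$ such that, for all $J$ and all $3\le r\le\infty$,
$$R(J,r)\le K_0(J,r)\le K_1(J,r)\le(1+CJ^{-1/24})\,R(J,r).$$
In particular, for $i=0,1$ and $J\to\infty$,
$$K_i(J,\infty)\sim\frac J{\log_2J},\qquad K_i(J,r)\sim\frac{J^{1-1/r}}{(r!)^{1/r}}\quad\text{for fixed }r\ge3.$$

(b) $K_0(J,2)=\lfloor(\sqrt{8J+1}-1)/2\rfloor$.

Part (b) is elementary, and shows that depth two is exceptional: $K_0(J,2)\sim\sqrt{2J}\sim2R(J,2)$. It follows that the error terms in Lemma 1 cannot be replaced by $o(\sqrt J)$.

## 5 Examples

**All interactions.** Let $E$ contain every nonempty subset of the $D$ variables. Elimination requires $\operatorname{dg}(E)=(J+1)/2$ factors. The true threshold is $J/D+O((DJ)^{2/3})$, smaller by a factor of about $D/2$.

**All $r$-way interactions.** For fixed $r\ge3$, elimination requires $\binom{D-1}{r-1}=rJ/D$ factors. Since $J/D\le\rho\le R(J,r)\sim J/D$, the true threshold is asymptotically $r$ times smaller.

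**Unstructured interactions.** We always have $\rho\ge J/D$. Lemma 1 therefore gives $K_0(E)\sim K_1(E)\sim\rho(E)$ along any sequence of hypergraphs with $J/D^5\to\infty$. For bounded depth, $J/D^3\to\infty$ suffices, and for depth at most three, $J/D^2\to\infty$ suffices.

## 6 Discussion

We have found the optimal worst-case rank in the MiFM consistency theorem to first order, for every depth bound. For individual hypergraphs a gap remains: the best uniform error term in (4) lies between the orders $J^{1/2}$ and $J^{4/5}$. Our constants are not tuned, so for small or sparse hypergraphs the bound $K_0(E)\le\operatorname{dg}(E)$ can still be the better one. It would be of interest to close this gap, and to understand how the Gibbs sampler mixes when $K$ is near the threshold.

## A Supplementary material

We first deduce Theorem 1 from Lemma 1. We then develop the algebraic tools, prove the two upper bounds of Lemma 1, and finish with Theorem 2. Matrix norms are Frobenius norms.

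### A.1 Proof of Theorem 1

Let $m(x)=(x^a)_{a\subseteq\{1,\dots,D\}}$. Since $\|m(x)\|^2=\prod_i(1+x_i^2)$, the matrix $\Sigma=\mathbb E\,m(X)m(X)^\top$ is finite. It is positive definite because a nonzero polynomial vanishes only on a null set.

Write $\varepsilon_n$ for the regression errors and $z=\gamma-\gamma^*$. The log-likelihood ratio is
$$\ell_N(\gamma)=\sigma^{-2}\big(z^\top\xi_N-\tfrac12z^\top G_Nz\big),\qquad \xi_N=\sum_n\varepsilon_nm(X_n),\quad G_N=\sum_nm(X_n)m(X_n)^\top.$$
Almost surely, $G_N/N\to\Sigma$ and, by the law of the iterated logarithm, $\|\xi_N\|^2=o(N\log N)$. Apply $|z^\top\xi_N|\le\eta N\|z\|^2+\|\xi_N\|^2/(4\eta N)$ with a small fixed $\eta>0$. This gives constants $c_1,c_2>0$ such that, almost surely, for all large $N$ and all $\gamma$,
$$-c_2N\|z\|^2-\log N\ \le\ \ell_N(\gamma)\ \le\ -c_1N\|z\|^2+\log N.$$
Consequently, for all $\epsilon,\delta>0$,

$$\Pi(\|z\|\ge\epsilon\mid\text{data})\le\frac{N^2\exp(-c_1N\epsilon^2+c_2N\delta^2)}{\Pi(\|z\|<\delta)}. \tag{6}$$

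Put $\epsilon_0=\min_a|\beta_a^*|$. If $\|z\|<\epsilon_0$, then every member of $E$ occurs among the $J$ columns of $Z$, so each occurs exactly once. For such $Z$, the vector $\gamma$ equals $\Phi(V)$ on $E$ and vanishes elsewhere.

(a) Since $\beta^*\in\overline{\mathcal B_K}$, the denominator in (6) is positive for every $\delta$. For fixed $\epsilon$, choosing $c_2\delta^2<c_1\epsilon^2$ makes (6) decay exponentially. Taking $\epsilon=\epsilon_0$ gives the selection statement. Let $P_\gamma$ be the joint law of $(X,Y)$ with coefficients $\gamma$. Its Kullback–Leibler divergence from $P^*$ is $z^\top\Sigma z/(2\sigma^2)$, so consistency follows, even in total variation.

(b) Now $\beta^*=\Phi(V^*)$ for some $V^*$. As $\Phi$ is locally Lipschitz, $\Pi(\|z\|<\delta)\ge c\,\delta^{DK}$ for some $c>0$ and all small $\delta$. In (6), take $\delta=N^{-1/2}$ and $\epsilon=A\sqrt{\log N/N}$ with $c_1A^2>2+DK/2$.

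(c) Suppose $\beta^*\notin\overline{\mathcal B_K}$. By the observation following (6), the attainable vectors $\gamma$ are bounded away from $\gamma^*$. If every weak neighborhood of $P^*$ met the model, there would be attainable $\gamma_j$ with $P_{\gamma_j}\to P^*$ weakly.

Such a sequence is bounded. Otherwise, along a subsequence, $\|\gamma_j\|\to\infty$ and $\gamma_j/\|\gamma_j\|$ converges to a unit vector. Then $|\gamma_j^\top m(X)|\to\infty$ almost surely, contradicting tightness. Any limit point $\gamma$ of the sequence satisfies $P_\gamma=P^*$, so $\gamma=\gamma^*$, which is impossible. Hence some weak neighborhood of $P^*$ misses the model.

If $K<K_0(E)$, the complement of $\overline{\mathcal B_K}$ is open and nonempty. If $K<\rho$, it has full measure, as we show next. ∎

### A.2 Tangent spaces and exact representation

Let $T(V)\subseteq\mathbb R^E$ be the image of the differential of $\Phi$ at $V$. When matrices are placed side by side, their values $\Phi$ add and so do their spaces $T$. Let $\pi_F$ be the coordinate projection onto $\mathbb R^F\subseteq\mathbb R^E$, and let $e_a$ denote the coordinate vectors.

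For $t\in\mathbb R^D$ with nonzero entries, put $\Lambda_t=\operatorname{diag}(t^a)_{a\in E}$. Then

$$\Phi(\operatorname{diag}(t)V)=\Lambda_t\Phi(V),\qquad T(\operatorname{diag}(t)V)=\Lambda_tT(V). \tag{7}$$

The Jacobian of $\phi$ at the all-ones vector has rows $a\in E$. By (7), $\dim\pi_FT(u)=\operatorname{rk}F$ whenever $u$ has no zero entry. By semicontinuity, this dimension is at most $\operatorname{rk}F$ for every $u$.

**Proof of the lower bound in (4).** If $K<\rho$, choose $F$ with $K\operatorname{rk}F<|F|$. The Jacobian of $\pi_F\Phi$ then never has full row rank. By the Jacobian criterion for algebraic independence, its coordinates satisfy a nonzero polynomial relation. Thus $\overline{\mathcal B_K}$ lies in a proper algebraic set, which has measure zero. ∎

The next lemma is the elimination argument of Yurochkin et al. (2017), in the approximate form that we need.

**Lemma 2.** $K_0(E)\le\operatorname{dg}(E)$. If all depths are at most two, then $\operatorname{dg}(E)\le\lfloor(\sqrt{8J+1}-1)/2\rfloor\le\sqrt{2J}$.

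*Proof.* Let $K\ge\operatorname{dg}(E)$ and use induction on $|E|$. Choose a variable $i$ lying in between $1$ and $K$ interactions, and let $E'$ consist of the remaining interactions.

Distinct monomials are linearly independent functions. Hence the matrix $(v_k^{a\setminus\{i\}})_{a\ni i,\,k\le K}$ has full row rank on a dense open set of choices of the rows of $V$ other than $i$. By induction and continuity, these choices give a dense set of coefficients on $E'$. Row $i$ can then be chosen to produce any coefficients on $E\setminus E'$, without affecting $E'$.

Now let the depths be at most two, and put $k=\operatorname{dg}(E)$. In some nonempty subfamily, every variable that occurs lies in at least $k$ members. At least $k$ variables occur, and any $k$ of them meet at least $k^2-\binom k2$ members. Thus $\binom{k+1}2\le J$. ∎

The following lemma compensates for the absence of scalar weights in (3).

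**Lemma 3.** Let $y=\sum_{j=1}^M\lambda_j\phi(u_j)$, where $\lambda_j\in\mathbb R$ and each $u_j$ has at most $r$ nonzero entries. Then $y\in\overline{\mathcal B_K}$ for $K=\lfloor\min\{rM,2\sqrt{MJ}\}\rfloor$.

*Proof.* We may assume $M\ge1$. Fix a variable $i$. Obtain $u'$ from $u$ by multiplying its $i$th entry by $\lambda$, and $u''$ by setting that entry to zero. Checking the cases $i\in a$ and $i\notin a$ gives

$$\lambda\phi(u)=\phi(u')+(\lambda-1)\phi(u''). \tag{8}$$

Applying (8) successively to the nonzero entries of each $u_j$ shows that $y\in\mathcal B_{rM}$.

For the second bound, put $\Delta=\sqrt{MJ}$. While some variable lies in more than $\Delta$ remaining interactions, select it and discard those interactions. This selects a set $I$ of at most $J/\Delta$ variables. The family $E'=\{a\in E:a\cap I=\emptyset\}$ has degeneracy at most $\Delta$.

Apply (8) to each of the $M$ terms, successively for each $i\in I$. This writes $y$ as an element of $\mathcal B_{M|I|}$ plus a vector supported on $E'$. By Lemma 2, the latter can be approximated using $\lfloor\Delta\rfloor$ columns. We take these columns to vanish on $I$, so they contribute nothing outside $E'$. The total number of columns is at most $MJ/\Delta+\Delta=2\sqrt{MJ}$. ∎

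We now pass from local to global representation. The rescaling step in part (a) follows Blekherman and Teitler (2015).

**Lemma 4.** Let $V$ have $k$ columns.

(a) If $T(V)=\mathbb R^E$ and $-\Phi(V)\in\overline{\mathcal B_{k'}}$, then $K_1(E)\le k+k'$.

(b) If $T(V)$ has codimension $c$, the vector $\Phi(V)$ has $c'$ nonzero entries, and $M\ge c+c'$, then
$$K_1(E)\le k+c+\min\{rM,2\sqrt{MJ}\}.$$

*Proof.* (a) By the submersion theorem, $\mathcal B_k$ contains a ball around $\Phi(V)$. Adding a point of $\mathcal B_{k'}$ close enough to $-\Phi(V)$ shows that $\mathcal B_{k+k'}$ contains a neighborhood of zero. By (7), this set is invariant under $(\beta_a)\mapsto(t^{|a|}\beta_a)$ for all $t>0$. Since every $|a|\ge1$, it is all of $\mathbb R^E$.

(b) For $i\in a$, the $i$th partial derivative of $\phi$ at the indicator vector $a$ is $\sum_{b\in E:\,i\in b\subseteq a}e_b$. Choosing one $i$ for each $a\in E$ gives a basis of $\mathbb R^E$, triangular with respect to inclusion. We can therefore append $c$ indicator vectors to $V$ and obtain $V'$ with $T(V')=\mathbb R^E$.

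Moreover, $e_a=\lim_{t\to\infty}t^{-|a|}\phi(ta)$. Hence $-\Phi(V')$ is a limit of linear combinations of $c+c'$ vectors $\phi(u)$, where each $u$ has at most $r$ nonzero entries. Apply Lemma 3 and part (a). ∎

### A.3 Two spanning tools

The first tool adapts the stationarity argument of Ådlandsvik (1988), Nenashev (2017), and Taveira Blomenhofer and Casarotti (2023). In place of irreducibility, we use the fact that subspaces invariant under all $\Lambda_t$ are coordinate subspaces.

Call a collection of real matrices *generic* if all their entries together are algebraically independent over $\mathbb Q$. A matrix of polynomials with rational coefficients attains its maximal rank at every generic argument.

**Lemma 5.** Fix $W\in\mathbb Q^{s\times q}$, and for $F\subseteq E$ put $d(F)=\max_{U\in\mathbb R^{D\times s}}\dim\pi_FT(UW)$. Let $L\ge1$ and $L'\ge L+\sqrt{2|E|}$ be integers. For generic $U_1,\dots,U_{L'}$,
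$$\operatorname{codim}\sum_{l=1}^{L'}T(U_lW)\ \le\ \max_{F\subseteq E}\big(|F|-L\,d(F)\big),$$
where $F=\emptyset$ is allowed.

*Proof.* Take an infinite generic sequence $U_0,U_1,\dots$, and write $T_l=T(U_lW)$ and $T_I=\sum_{l\in I}T_l$. The dimensions of $T_I$ and $\pi_FT_I$ depend on $I$ only through $|I|$, and they do not depend on the generic sequence.

For $I\subset\{1,2,\dots\}$ of size $k-1$, let
$$\delta_k=\dim(T_0+T_I)-\dim T_I=\dim T_0-\dim(T_0\cap T_I).$$
These nonnegative integers are nonincreasing, and their sum is at most $|E|$. There is a $k$ with $L\le k\le L'$ and $\delta_k=\delta_{k+1}$. Indeed, otherwise
$$\delta_L+\dots+\delta_{L'}\ge1+2+\dots+(L'-L+1)>|E|.$$

For this $k$, adding one index to a set $I$ of size $k-1$ does not change $T_0\cap T_I$. Exchanging indices one at a time shows that $\mathcal A=T_0\cap T_I$ is the same for all such $I$.

Fix $I=\{1,\dots,k-1\}$, and let $t$ be the vector of the first $D$ primes. For an integer $j\ge0$, replace $U_l$ by $\operatorname{diag}(t)^{-j}U_l$ for each $l\in I$. The sequence remains generic. The space $\mathcal A$ is unchanged, since it can be computed from an index set disjoint from $I$. By (7), it follows that $\Lambda_t^j\mathcal A\subseteq T_I$ for all $j\ge0$. The diagonal entries of $\Lambda_t$ are distinct, so polynomial interpolation gives $y_ae_a\in T_I$ for every $y\in\mathcal A$ and $a\in E$.

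Let $F$ be the set of coordinates on which all vectors of $\mathcal A$ vanish. We have shown that $\ker\pi_F\subseteq T_I$, and therefore
$$\pi_FT_0\cap\pi_FT_I=\pi_F\mathcal A=0.$$
By symmetry, each of $\pi_FT_0,\dots,\pi_FT_{k-1}$ meets the sum of the others trivially. Their sum thus has dimension $k\,d(F)$, and $T_0+T_I$ has codimension $|F|-k\,d(F)$. Since $L\le k\le L'$, the lemma follows. ∎

The second tool is a version of the radial isotropic position of Barthe (1998) and Forster (2002). From now on, $\kappa=\rho+1$.

**Lemma 6.** There is a positive definite matrix $A$ such that the unit vectors $\hat a=A^{1/2}a/\|A^{1/2}a\|$ satisfy $\sum_{a\in E}\hat a\hat a^\top\preceq\kappa I$.

*Proof.* By Horn (1955), a finite set of vectors splits into $k$ linearly independent sets if $|F|\le k\operatorname{rk}F$ for all its subsets $F$. Split $E$ in this way, with $k=\lceil\rho\rceil<\kappa$. On positive definite $D\times D$ matrices, consider
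$$f(A)=\sum_{a\in E}\log(a^\top Aa)-\kappa\log\det A+\operatorname{tr}A.$$

Let $\lambda_1\le\dots\le\lambda_D$ be the eigenvalues of $A$. Let $\Gamma$ have as its columns the $p$ vectors of one part, so that $\det(\Gamma^\top\Gamma)$ is a positive integer. Hadamard's inequality and eigenvalue interlacing give
$$\prod_{a\text{ in the part}}a^\top Aa\ \ge\ \det(\Gamma^\top A\Gamma)\ \ge\ \det(\Gamma^\top\Gamma)\,\lambda_1\cdots\lambda_p\ \ge\ \prod_{i=1}^D\min(\lambda_i,1).$$
Hence $f(A)\ge\sum_i\big(k\log\min(\lambda_i,1)-\kappa\log\lambda_i+\lambda_i\big)$. Each summand is bounded below and tends to infinity as $\lambda_i\to0$ or $\lambda_i\to\infty$. So $f$ has a minimizer, at which
$$\sum_a\frac{aa^\top}{a^\top Aa}=\kappa A^{-1}-I.$$
Multiplying on both sides by $A^{1/2}$ gives $\sum_a\hat a\hat a^\top=\kappa I-A$. ∎

### A.4 Proof of the upper bound in (4)

**Sign orbits.** Let $G$ be a vector space over $\mathbb F_2$ with $q$ elements. Given labels $H_1,\dots,H_D\in G$, put $Ha=\sum_{i\in a}H_i$ and $E_h=\{a\in E:Ha=h\}$.

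For $u\in\mathbb R^D$, let $O(u)$ be the matrix with the $q$ columns $(\chi(H_i)u_i)_{i\le D}$, one for each character $\chi:G\to\{\pm1\}$. The matrices $\operatorname{diag}(\chi(Ha))_{a\in E}$ sum to $q\pi_{E_0}$, and they have the same linear span as the projections $\pi_{E_h}$. So (7) gives

$$\Phi(O(u))=q\,\pi_{E_0}\phi(u),\qquad T(O(u))=\bigoplus_{h\in G}\pi_{E_h}T(u). \tag{9}$$

**Choosing the labels.** Put $\tau=\min\{(rJ)^{1/3},J^{2/5}\}$, and let $q$ be the power of two with $\tau/2<q\le\tau$. Note that $q\le\sqrt J$ and $1\le J\le\tau^3$.

Choose the labels independently and uniformly, as in linear hashing (Carter and Wegman, 1979). Then $\mathbb P(Ha=Hb)=1/q$ for $a\ne b$. Define
$$\Delta_h=\sum_{a\in E_h}\hat a\hat a^\top-\frac1q\sum_{a\in E}\hat a\hat a^\top.$$
Expanding the squares gives
$$\sum_h\Big(\|\Delta_h\|^2+(|E_h|-J/q)^2\Big)=\sum_{a,b\in E}\Big(\mathbf 1\{Ha=Hb\}-\frac1q\Big)\big(\langle\hat a,\hat b\rangle^2+1\big).$$
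The terms with $a\ne b$ have mean zero, so the expectation is at most $2J$. We can therefore fix labels for which

$$\sum_h\|\Delta_h\|^2\le2J,\qquad |E_h|\le J/q+\sqrt{2J}\le3J/q\quad\text{for all }h. \tag{10}$$

**Spanning within the classes.** Put $L=\lceil\kappa/q\rceil+q$. Let $F\subseteq E_h$ have rank $d$, and let $P$ be the orthogonal projection onto the span of $\{\hat a:a\in F\}$. By Lemma 6,

$$|F|\ \le\ \operatorname{tr}\Big(P\sum_{a\in E_h}\hat a\hat a^\top\Big)\ \le\ \frac{\kappa d}q+\sqrt d\,\|\Delta_h\|\ \le\ Ld+\frac{\|\Delta_h\|^2}{4q}. \tag{11}$$

Take $L'=L+\lceil\sqrt{6J/q}\rceil$ generic vectors $u_1,\dots,u_{L'}$. Apply Lemma 5 to the hypergraph $E_h$ with $W=(1)$, for which $d(F)=\operatorname{rk}F$. By (10) and (11), the space $\sum_l\pi_{E_h}T(u_l)$ has codimension at most $\|\Delta_h\|^2/(4q)$ in $\mathbb R^{E_h}$.

**Counting columns.** The matrix $V=(O(u_1),\dots,O(u_{L'}))$ has
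$$qL'\le\kappa+q^2+2q+\sqrt{6qJ}$$
columns. By (9) and (10), $T(V)$ has codimension at most $J/(2q)$, and $\Phi(V)$ has at most $3J/q$ nonzero entries. Lemma 4(b), with $M=4J/q$, yields
$$K_1(E)\le\rho+1+q^2+2q+\sqrt{6qJ}+\frac J{2q}+\min\Big\{\frac{4rJ}q,\frac{4J}{\sqrt q}\Big\}.$$
Either $rJ=\tau^3$ or $J=\tau^{5/2}$, and in both cases the minimum is at most $8\tau^2$. Hence
$$K_1(E)\le\rho+(1+1+2+\sqrt6+1+8)\tau^2\le\rho+16\tau^2.\qquad∎$$

### A.5 Proof of (5)

At depth three, the error in (4) is as large as the density can be. We avoid it by drawing the labels from a set in which no three elements sum to zero. The set is Kopparty's (2011) variant of a construction of Alon (1994), and we verify the properties that we need.

**The label set.** Let $\mathbb F$ be a field of characteristic two with $n$ elements, and let $\operatorname{Tr}:\mathbb F\to\mathbb F_2$ be its trace. Put $G=\mathbb F^3$, $q=n^3$ and
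$$S=\{(xy,xy^2,xy^3):\operatorname{Tr}x=1,\ y\ne0\}.$$
Then $|S|=n(n-1)/2$ and $0\notin S$.

Suppose that three elements of $S$, with repetitions allowed, sum to zero. Group them by their value of $y$. By the Vandermonde determinant, the values of $x$ in each group sum to zero. But some group has odd size, and its sum has trace one. This is a contradiction.

For $g\in G$, let $\mu(g)$ be the average over $h\in S$ of the character $(-1)^{\operatorname{Tr}(g\cdot h)}$. The average of $(-1)^{\operatorname{Tr}(xz)}$ over $\{x:\operatorname{Tr}x=1\}$ equals $\mathbf 1\{z=0\}-\mathbf 1\{z=1\}$. For $g\ne0$, the polynomial $g_1y+g_2y^2+g_3y^3$ takes each value at most three times, so $|\mu(g)|\le3/(n-1)$. Parseval's identity gives $\sum_g\mu(g)^2=q/|S|$. Thus, for $j\in\{4,6\}$, the probability that $j$ independent uniform elements of $S$ sum to zero is

$$\frac1q\sum_g\mu(g)^j\ \le\ \frac1q\Big(1+\frac{9q}{(n-1)^2|S|}\Big)\ \le\ \frac{1+144/n}q. \tag{12}$$

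**Spanning the three-way interactions.** Let $E^{(l)}$ consist of the interactions of depth $l$. Let $W=(\chi(h))$, with rows indexed by $h\in S$ and columns indexed by the characters of $G$. For every $U\in\mathbb R^{D\times S}$, orthogonality of characters gives

$$\Phi(UW)_a=q\sum_{\substack{(h_i)\in S^a\\ \sum_ih_i=0}}\ \prod_{i\in a}U_{ih_i}=0\qquad\text{if }|a|\in\{1,3\}. \tag{13}$$

Put $L=\lceil1+3\sqrt J+(1+144/n)\kappa/q\rceil$. We claim that $|F|\le L\,d(F)$ for every $F\subseteq E^{(3)}$, where $d$ is defined from $W$ as in Lemma 5.

Choose labels $H_i\in S$ and set $U_{ih}=\mathbf 1\{h=H_i\}$. Then $UW$ is the sign orbit of the all-ones vector. With $F_h=F\cap E_h$, equation (9) gives
$$d(F)\ge\sum_h\operatorname{rk}F_h\ge\operatorname{rk}F.$$
This proves the claim when $\operatorname{rk}F\ge\sqrt J$.

Suppose instead that $\operatorname{rk}F<\sqrt J$. Triples containing a given pair are linearly independent, so each $a\in F$ shares exactly two variables with at most $3\sqrt J$ members of $F$. For every other $b\ne a$, the symmetric difference has size four or six. If the labels are independent and uniform on $S$, then (12) bounds $\mathbb P(Ha=Hb)$ for those $b$.

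Put $Q_h=\sum_{a\in F_h}\hat a\hat a^\top$. Lemma 6 gives $\sum_b\langle\hat a,\hat b\rangle^2\le\kappa$, and so
$$\mathbb E\sum_h\|Q_h\|^2=\sum_{a,b\in F}\mathbb P(Ha=Hb)\langle\hat a,\hat b\rangle^2\le L|F|.$$
On the other hand, for every choice of labels, Cauchy–Schwarz gives
$$|F|^2=\Big(\sum_h\operatorname{tr}Q_h\Big)^2\le\Big(\sum_h\operatorname{rk}F_h\Big)\sum_h\|Q_h\|^2\le d(F)\sum_h\|Q_h\|^2.$$
Taking expectations proves the claim.

Lemma 5, applied to $E^{(3)}$, now gives a matrix $V$ with $\pi_{E^{(3)}}T(V)=\mathbb R^{E^{(3)}}$. It has at most
$$q\big(L+\lceil\sqrt{2J}\rceil\big)\le(1+144/n)\kappa+8n^3\sqrt J$$
columns. By (13), $\Phi(V)$ is supported on $E^{(2)}$.

**The remaining interactions.** Put $k_2=\lfloor\sqrt{2J}\rfloor$. By Lemma 2, the map $\pi_{E^{(2)}}\Phi$ on matrices with $k_2$ columns has dense image. By the Jacobian criterion, its differential is onto at some $V'$.

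For any matrix $V''$, equation (7) gives
$$\Phi(V'',-V'')=2\pi_{E^{(2)}}\Phi(V''),\qquad T(V'',-V'')\supseteq\pi_{E^{(2)}}T(V'').$$
In particular, $\mathbb R^{E^{(2)}}\subseteq\overline{\mathcal B_{2k_2}}$. A zero column has tangent space $\mathbb R^{E^{(1)}}$.

The matrix $(V,V',-V',0)$ therefore has tangent space $\mathbb R^E$, and its value under $\Phi$ lies in $\mathbb R^{E^{(2)}}$. By Lemma 4(a),
$$K_1(E)\le(1+144/n)\kappa+8n^3\sqrt J+4\sqrt{2J}+1.$$
Take $n$ to be the least power of two that is at least $\max\{2,(\kappa/\sqrt J)^{1/4}\}$. Since $\kappa=\rho+1\le2\rho$, this gives (5). ∎

### A.6 Proof of Theorem 2

(a) We first show that $R(J,r)$ is the largest possible density. If $F$ has rank $n$, then projection onto some $n$ coordinates is injective on its span. This projection sends the members of $F$ to distinct nonzero binary vectors with at most $r$ ones. Hence $|F|\le\min\{J,\nu_r(n)\}$, and so $\rho\le R(J,r)$.

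Conversely, take $n$ attaining the maximum that defines $R(J,r)$. Choose $\min\{J,\nu_r(n)\}$ interactions of depth at most $r$ on $n$ variables, and add singletons on new variables until there are $J$ interactions. The resulting density is at least $R(J,r)$. The lower bound now follows from (4).

For $J\ge2$, let $n_*$ be the least $n$ with $\nu_r(n)\ge J$. The ratio $\nu_r(n)/n=\sum_{1\le l\le r}\frac1l\binom{n-1}{l-1}$ is nondecreasing in $n$, so
$$J/n_*\le R(J,r)\le J/(n_*-1).$$
For fixed $r$ we have $n_*\sim(r!J)^{1/r}$, while for $r=\infty$ we have $n_*=\lceil\log_2(J+1)\rceil$. This gives the stated asymptotics for $R$.

It remains to compare $R(J,r)$, which is nondecreasing in $r$, with the errors in Lemma 1.

| Depth bound | $R(J,r)$ is at least of order | Error in Lemma 1 |
|---|---|---|
| $r=3$ | $J^{2/3}$ | $O(J^{5/8})$, by (5) and $\rho=O(J^{2/3})$ |
| $4\le r\le6$ | $J^{3/4}$ | $O(J^{2/3})$, by (4) |
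| $r\ge7$ | $J^{6/7}$ | $O(J^{4/5})$, by (4) |

In every row the relative error is $O(J^{-1/24})$, with an absolute constant.

(b) Let $k=\lfloor(\sqrt{8J+1}-1)/2\rfloor$. The upper bound is Lemma 2. For the lower bound, take all $\binom{k+1}2\le J$ pairs of $k+1$ variables, and add singletons on new variables as before. The coefficients of the pairs are the inner products of the corresponding rows of $V$. If $\mathcal B_K$ is dense, there are therefore $w_1,\dots,w_{k+1}\in\mathbb R^K$ with pairwise negative inner products.

We recall the classical argument that $w_1,\dots,w_k$ are then linearly independent. A dependence would give $w=\sum_{i\in I}c_iw_i=\sum_{j\in I'}c_jw_j$, with positive coefficients and disjoint sets $I,I'\subseteq\{1,\dots,k\}$ that are not both empty. The inner product of the two sums shows that $\|w\|^2\le0$, so $w=0$. But $\langle w,w_{k+1}\rangle<0$, a contradiction. Hence $K\ge k$. ∎

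## References

Ådlandsvik, B. Varieties with an extremal number of degenerate higher secant varieties. *Journal für die reine und angewandte Mathematik*, 392, 1988.

Alon, N. Explicit Ramsey graphs and orthonormal labelings. *Electronic Journal of Combinatorics*, 1:R12, 1994.

Barthe, F. On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae*, 134, 1998.

Bernstein, D. I., Blekherman, G., and Sinn, R. Typical and generic ranks in matrix completion. arXiv:1802.09513, 2018.

Blekherman, G. and Teitler, Z. On maximum, typical and generic ranks. *Mathematische Annalen*, 362, 2015.

Buczyński, J. and Michałek, M. The asymptotics of maximal rank of three-way tensors. arXiv:2611.34052, 2026.

Carter, J. L. and Wegman, M. N. Universal classes of hash functions. *Journal of Computer and System Sciences*, 18, 1979.

Ferrari, F. and Dunson, D. B. Bayesian factor analysis for inference on interactions. *Journal of the American Statistical Association*, 116, 2021.

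Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65, 2002.

Horn, A. A characterization of unions of linearly independent sets. *Journal of the London Mathematical Society*, 30, 1955.

Kopparty, S. Cayley graphs. Lecture notes, Rutgers University, 2011.

Mohammadi, F., Sidman, J., and Theran, L. Terracini matroids: algebraic matroids of secants and embedded joins. arXiv:2511.03389, 2025.

Nenashev, G. A note on Fröberg's conjecture for forms of equal degrees. *Comptes Rendus Mathématique*, 355, 2017.

Rendle, S. Factorization machines. In *IEEE International Conference on Data Mining*, 2010.

Taveira Blomenhofer, A. and Casarotti, A. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.

Tsukamoto, S. and Sugasawa, S. Bayesian regression with interactions via shared ordered factor shrinkage. arXiv:2612.44246, 2026.

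Yurochkin, M., Nguyen, X., and Vasiloglou, N. Multi-way interacting regression via factorization machines. In *Advances in Neural Information Processing Systems*, 2017. arXiv:1709.09301.
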